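\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{top}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Self-Normalized Bernstein Inequality in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace{-30pt}
\begin{abstract}
We extend the self-normalized bound of \citet{ayps} to all martingale noise of bounded conditional variance. The sub-Gaussian variance proxy is replaced by the variance plus the largest product of a noise variable with its own fitted value. Neither the noise nor the covariates need be bounded, and there is no burn-in. The coefficient of the correction is one, and this is optimal: the scalar constant $1/3$ fails. The proof shows that a vector martingale with finite conditional covariances obeys the Gaussian log-determinant bound once a few of its increments have been trimmed.
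\end{abstract}

\section{Variance and Range in Self-Normalized Bounds}

Let $S_n$ be a sum of $n$ independent centered random variables of variance $\sigma^2$, each bounded by $B$. Bernstein's inequality can be written as
\begin{equation}\label{eq:scalar}
    S_n^2/n \leq \left(\sigma^2+\tfrac13 B\,|S_n/n|\right)\times 2u \qquad\textnormal{with probability at least } 1-2e^{-u}.
\end{equation}
In this form, the price of non-Gaussian noise is the range times the \emph{realized estimation error}. This note finds the counterpart of \eqref{eq:scalar} for least squares with adaptively chosen covariates.

We work on a filtration $\mathcal F_{0:\infty}$ and write $\E_{k-1}$ for expectation given $\mathcal F_{k-1}$. The covariates $X_k\in\R^d$ are $\mathcal F_{k-1}$-measurable, and the noise variables $W_k\in\R$ are $\mathcal F_k$-measurable. Our only assumption is that, for some $\sigma>0$,
\begin{equation}\label{eq:variance}
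    \E_{k-1}W_k=0\quad\textnormal{and}\quad \E_{k-1}W_k^2\leq\sigma^2,\qquad \forall k\geq1.
\end{equation}
Given a deterministic matrix $\Gamma\succ0$, set
\begin{equation}
    S_t\triangleq\sum_{k=1}^tW_kX_k,\quad V_t\triangleq\sum_{k=1}^tX_kX_k^\T,\quad \Delta_t\triangleq(V_t+\Gamma)^{-1}S_t,\quad \gamma_t\triangleq\log\frac{\det(V_t+\Gamma)}{\det\Gamma}.
\end{equation}
Thus $\Delta_t$ is the part of the ridge regression error that is due to noise. We write $\|x\|_A^2=x^\T Ax$. If the noise is sub-Gaussian with variance proxy $\sigma^2_{\mathrm{subG}}$, then with probability at least $1-e^{-u}$ and for all $t$,
\begin{equation}\label{eq:ayps}
    \|S_t\|^2_{(V_t+\Gamma)^{-1}}\leq\sigma^2_{\mathrm{subG}}\times[\gamma_t+2u],
\end{equation}
see \citet{dlp} and \citet{ayps}.

\citet{ziemann} replaces the proxy in \eqref{eq:ayps} by the variance, up to a factor that grows with a norm of $\Delta_t$. Like \eqref{eq:scalar}, his bound therefore reads its correction off the final estimate. It also requires bounded noise, bounded covariates and a burn-in proportional to $d$. We ask whether the first feature makes these requirements unnecessary. \emph{Does the final fit alone determine how much must be added to the variance in \eqref{eq:ayps}?}

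Other self-normalized Bernstein inequalities start from an a priori bound on the range or on the higher moments of the increments \citep{faury,whitehouse,akhavan,metelli,martinez,chugg}. The bound of \citet{zhougu} features the largest realized increment, measured in the norm available when that increment arrives, and loses constants and logarithmic factors. For bounded increments, the sharpest result we know is due to \citet{janz}. It has the exact Gaussian leading term, and its range term is governed by the regularizer. Under \eqref{eq:variance} alone, sub-Gaussian bounds are known for a different statistic, whose normalizer contains $\sum_kW_k^2X_kX_k^\T$ \citep{delyon,chugg}.

We answer the question in the affirmative and determine the optimal constant. The results and their consequences come next. Section~\ref{sec:trim} introduces the trimming argument, runs it first with a crude rule, and then proves the main theorems. Section~\ref{sec:aux} contains the scalar inequalities and the remaining proofs.

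\subsection{The Result}

The self-normalized statistic is a sum of contributions from the individual observations:
\[
\|S_t\|^2_{(V_t+\Gamma)^{-1}}=\sum_{k=1}^tW_k\langle X_k,\Delta_t\rangle .
\]
The correction to the variance is the largest of them.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:variance}, fix $u>0$ and let $M_t\triangleq\max_{k\leq t}W_k\langle X_k,\Delta_t\rangle$. With probability at least $1-2e^{-u}$, simultaneously for all $t\geq1$:
\begin{equation}\label{eq:main}
    \|S_t\|^2_{(V_t+\Gamma)^{-1}}\leq\left(\sigma^2+M_t\right)\times\left[\log\frac{\det(V_t+\Gamma)}{\det\Gamma}+2u\right].
\end{equation}
\end{theorem}

If $|W_k|\leq B$, then $M_t\leq B\max_{k\leq t}|\langle X_k,\Delta_t\rangle|$, and \eqref{eq:main} has the form of \eqref{eq:scalar} with $1$ in place of $1/3$. This change is necessary, even for bounded independent noise and a fixed design.

\begin{proposition}\label{prop:sharp}
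Let $c\in(0,1)$ and $C>0$. There exist $u>0$, $B\geq1$, $n\geq 1$, deterministic $X_1,\dots,X_n\in\R^n$ and i.i.d.\ centered $W_k$ of variance one with $|W_k|\leq B$, such that for $\Gamma=I$:
\[
\mathbf P\left(\|S_n\|^2_{(V_n+\Gamma)^{-1}}>\Big(1+cB\max_{k\leq n}|\langle X_k,\Delta_n\rangle|\Big)\times[\gamma_n+2u]\right)>Ce^{-u}.
\]
\end{proposition}

The mechanism behind Theorem~\ref{thm:main} applies to general vector martingales. Let $\xi_k\in\R^d$ be $\mathcal F_k$-measurable, let $H_0\succ0$ be deterministic, and let $H_k$ be $\mathcal F_{k-1}$-measurable symmetric matrices with
\begin{equation}\label{eq:general}
    \E_{k-1}\xi_k=0\quad\textnormal{and}\quad\E_{k-1}\xi_k\xi_k^\T\preceq H_k-H_{k-1},\qquad\forall k\geq1.
\end{equation}
In this setting we put $S_t\triangleq\sum_{k\leq t}\xi_k$ and $\gamma_t\triangleq\log(\det H_t/\det H_0)$. Regression is the case $\xi_k=W_kX_k$ and $H_t=\sigma^2(V_t+\Gamma)$.

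\begin{theorem}\label{thm:trim}
Assume \eqref{eq:general}, fix $u>0$ and let $G_t\triangleq\sum_{k\leq t}\E_{k-1}\|\xi_k\|^2_{H_k^{-1}}$. Then $G_t\leq\gamma_t$. Moreover, with probability at least $1-3e^{-u}$, for every $t\geq1$ there are weights $p_1,\dots,p_t\in[0,1]$ such that
\begin{equation}\label{eq:trim}
    \Big\|\sum_{k=1}^tp_k\xi_k\Big\|^2_{H_t^{-1}}\leq G_t+2u\qquad\textnormal{and}\qquad\sum_{k=1}^t(1-p_k)\leq\frac{G_t}2+u.
\end{equation}
\end{theorem}

So any excess over the Gaussian bound is due to increments of total weight at most $L_t\triangleq\gamma_t/2+u$. To state what follows from this, define for $x\in[0,\infty)^t$
\[
\Top_L(x_k)\triangleq\max\Big\{\sum_{k\leq t}\eta_kx_k:\ \eta\in[0,1]^t,\ \sum_{k\leq t}\eta_k\leq L\Big\}\leq L\max_{k\leq t}x_k .
\]
For an integer $L\leq t$, this is the sum of the $L$ largest entries.

\begin{corollary}\label{cor:norm}
Assume \eqref{eq:general}, fix $u>0$ and let $\ell_t\triangleq\max_{k\leq t}\|\xi_k\|_{H_t^{-1}}$. Each of the following holds for all $t\geq1$ with probability at least $1-3e^{-u}$. First,
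\begin{equation}\label{eq:norm}
    \|S_t\|_{H_t^{-1}}\leq\sqrt{2L_t}+\Top_{L_t}\big(\|\xi_k\|_{H_t^{-1}}\big)\leq\sqrt{2L_t}+\ell_tL_t .
\end{equation}
Second, for every $\e>0$, with $u_t\triangleq u+2\log\big(2+\log_2(1\vee\e^{-1}\ell_t\sqrt{\gamma_t})\big)$,
\begin{equation}\label{eq:nogamma}
    \|S_t\|_{H_t^{-1}}\leq(1+\e)\sqrt{\gamma_t+2u_t}+(1+\e^{-1})\,\ell_tu_t .
\end{equation}
\end{corollary}

\begin{corollary}\label{cor:ls}
Assume \eqref{eq:variance} and fix $u>0$. Let $Y_k=\langle\theta_\star,X_k\rangle+W_k$ and $\hat\theta_t\triangleq(V_t+\Gamma)^{-1}\sum_{k\leq t}Y_kX_k$. Denote the residuals by $\widehat W_{k,t}\triangleq Y_k-\langle\hat\theta_t,X_k\rangle$ and the leverages by $h_{k,t}\triangleq\|X_k\|^2_{(V_t+\Gamma)^{-1}}$. With probability at least $1-3e^{-u}$, for all $t\geq1$:
\begin{equation}\label{eq:ls}
    \big(1-\Top_{L_t}(h_{k,t})\big)\,\|\hat\theta_t-\theta_\star\|_{V_t+\Gamma}\leq\sigma\sqrt{\gamma_t+2u}+\|\theta_\star\|_\Gamma+\Top_{L_t}\big(|\widehat W_{k,t}|\sqrt{h_{k,t}}\big).
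\end{equation}
\end{corollary}

\paragraph{Remarks on Theorems~\ref{thm:main} and~\ref{thm:trim}:}

\begin{enumerate}[leftmargin=1.5em]
    \item In the notation of \citet[Theorem 1]{ziemann}, the burn-in condition gives $W_k^2X_kX_k^\T\preceq e\e(d+2)^{-1}V$, and hence $M_\tau\leq\sqrt\e\,(1+\alpha)$. His hypotheses are thus one way of controlling $M_\tau$. Theorem~\ref{thm:main} holds without them, and the dimension enters only through $\gamma_t$.

    \item Suppose that $\|\xi_k\|\leq1$, that $H_0=\rho I$ and that equality holds in \eqref{eq:general}. \citet[Corollary 3.3]{janz} proves that $\|S_t\|_{H_t^{-1}}\leq\sqrt{2L_t}+L_t/(3\sqrt\rho)$ with probability at least $1-e^{-u}$. Inequality \eqref{eq:norm} drops the boundedness assumption and replaces the a priori scale $\rho^{-1/2}$ by $\ell_t$, the size of the realized increments in the \emph{final} norm. Inequality \eqref{eq:nogamma} also removes the factor $\gamma_t$ from the range term. His constant $1/3$, and his Bennett refinement, remain better than \eqref{eq:norm} when the increments stay close to their a priori size.

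    \item The bounds of \citet{whitehouse}, and those that \citet[Section 4]{janz} obtains by mixing over $\rho$, improve as the smallest eigenvalue of $H_t$ grows. Ours are invariant under linear changes of coordinates and need no such growth. For instance, if every covariate used so far has been used at least $n$ times, then $h_{k,t}\leq1/n$. Hence $\ell_t\leq\max_{k\leq t}|W_k|/(\sigma\sqrt n)$, whatever the dimension and the conditioning.

    \item Corollary~\ref{cor:ls} concerns the plain ridge estimator, since trimming occurs only in the analysis. Without its two $\Top$ terms, \eqref{eq:ls} is the confidence ellipsoid of \citet{ayps} with the variance in place of the proxy. Both terms are computable. They are built from the standard regression diagnostics, namely leverage and a version of the distance of \citet{cook}. Whenever these are small, the Gaussian ellipsoid is nearly valid under a variance bound alone.

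    \item The amount of trimming in \eqref{eq:trim} is optimal. Suppose that it could be multiplied by some $c<1$. In the regression setting, $\|\sum_kp_k\xi_k\|^2_{(V_t+\Gamma)^{-1}}\geq\|S_t\|^2_{(V_t+\Gamma)^{-1}}-2M_t\sum_k(1-p_k)$ by convexity. We would then obtain \eqref{eq:main} with $cM_t$ in place of $M_t$, contradicting Proposition~\ref{prop:sharp}. We do not know the best prefactors in the failure probabilities $2e^{-u}$ and $3e^{-u}$.
\end{enumerate}

\section{Trimmed Martingales}\label{sec:trim}

Assume \eqref{eq:general} and write $\Lambda_t\triangleq G_t/2+u$. A \emph{trimming rule} is a Borel function $p:\R\times[0,\infty)\to[0,1]$. Starting from $\widetilde S_0=0$, a rule generates a trimmed process by
\begin{equation}\label{eq:recursion}
    m_k\triangleq\langle H_k^{-1}\widetilde S_{k-1},\xi_k\rangle,\quad a_k\triangleq\tfrac12\|\xi_k\|^2_{H_k^{-1}},\quad p_k\triangleq p(m_k,a_k),\quad\widetilde S_k\triangleq\widetilde S_{k-1}+p_k\xi_k .
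\end{equation}
We keep track of the size of this process and of the weight removed:
\[
\Phi_t\triangleq\tfrac12\|\widetilde S_t\|^2_{H_t^{-1}}\qquad\textnormal{and}\qquad\kappa_t\triangleq\sum_{k=1}^t(1-p_k).
\]
The process $\widetilde S_t$ need not be a martingale. The next lemma avoids estimating its bias, because the right-hand side of \eqref{eq:condition} involves only the first two moments of the untrimmed increment.

\begin{lemma}[Trimmed deviation bound]\label{lem:master}
Let $s>0$ and $r\geq0$. Suppose that a trimming rule $p=p(m,a)$ satisfies
\begin{equation}\label{eq:condition}
    \exp\big(s(pm+p^2a)+r(1-p)\big)\leq1+s\Big(m+\frac{m^2}2\Big)+a,\qquad\forall m\in\R,\ a\geq0.
\end{equation}
Then with probability at least $1-e^{-u}$ we have $s\Phi_t+r\kappa_t\leq\Lambda_t$ for all $t$.
\end{lemma}

The proof, in Section~\ref{sec:aux}, expands the quadratic form one step at a time, as in \citet{laiwei} and \citet{dani}. The comparison with $1+m+m^2/2$ is the device of \citet{catoni}. Shrinking vector observations according to their norm appears in \citet{catonigiulini}. Fractional deletion with a budget of order $u$ is what \citet{leevaliant} use to estimate a scalar mean with the sharp Gaussian constant. The new ingredient is a rule that depends jointly on $m$ and $a$ and satisfies \eqref{eq:condition} for two pairs $(s,r)$ at once.

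\subsection{Warm-up: Deleting Increments}

The simplest rule deletes an increment whenever its contribution $m+a$ to $\Phi$ exceeds $2$:
\[
p^{\mathrm{hard}}(m,a)\triangleq\mathbf 1\{m+a\leq2\}.
\]
For this rule $\frac12(pm+p^2a)+(1-p)=\frac{m+a}2\wedge1$. Lemma~\ref{lem:hard} therefore verifies \eqref{eq:condition} with $(s,r)=(\frac12,1)$. By Lemma~\ref{lem:master}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:hard}
    \Phi^{\mathrm{hard}}_t+2\kappa^{\mathrm{hard}}_t\leq2\Lambda_t,\qquad\forall t .
\end{equation}
At most $\Lambda_t$ increments are deleted, as Theorem~\ref{thm:trim} requires. The bound on the squared norm, however, is twice the Gaussian one.

\subsection{Shrinking Increments: Proof of Theorems~\ref{thm:main} and~\ref{thm:trim}}

To remove the factor two we need \eqref{eq:condition} with $s=1$. We keep as much of each increment as this permits:
\begin{equation}\label{eq:softrule}
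    p^{\mathrm{soft}}(m,a)\triangleq\max\left\{p\in[0,1]:\ pm+p^2a\leq\log\Big(1+m+\frac{m^2}2+a\Big)\right\}.
\end{equation}
Lemma~\ref{lem:soft} shows that this is a well-defined trimming rule. It satisfies \eqref{eq:condition} with $(s,r)=(1,0)$ by construction, and with $(s,r)=(\frac12,\frac12)$ by the same lemma. We apply Lemma~\ref{lem:master} twice to the same trimmed process. With probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:soft}
    \Phi^{\mathrm{soft}}_t\leq\Lambda_t\qquad\textnormal{and}\qquad\Phi^{\mathrm{soft}}_t+\kappa^{\mathrm{soft}}_t\leq2\Lambda_t,\qquad\forall t .
\end{equation}

We first deduce Theorem~\ref{thm:main}. Fix $t\geq1$, work on the event \eqref{eq:soft} and drop the superscripts. Let
\[
\lambda\triangleq H_t^{-1}S_t,\qquad Z\triangleq\|S_t\|^2_{H_t^{-1}},\qquad\mu\triangleq\max_{k\leq t}\langle\lambda,\xi_k\rangle .
\]
The numbers $\langle\lambda,\xi_k\rangle$ sum to $Z\geq0$, so $\mu\geq0$. Put $w\triangleq1/(1+\mu)\in(0,1]$ and note that $w\mu=1-w$. We have $\langle\lambda,\widetilde S_t\rangle\geq Z-\mu\kappa_t$, and $\Phi_t=\sup_x\{\langle x,\widetilde S_t\rangle-\frac12\|x\|^2_{H_t}\}$. The choice $x=w\lambda$ gives
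\[
\Phi_t\geq w(Z-\mu\kappa_t)-\frac{w^2}2Z=w\Big(1-\frac w2\Big)Z-(1-w)\kappa_t .
\]
Rearranging and using both parts of \eqref{eq:soft},
\[
w\Big(1-\frac w2\Big)Z\leq w\Phi_t+(1-w)(\Phi_t+\kappa_t)\leq(2-w)\Lambda_t .
\]
Hence $Z\leq2\Lambda_t/w=(1+\mu)(G_t+2u)$. By Lemma~\ref{lem:logdet}, $G_t\leq\gamma_t$. In the regression setting $\sigma^2Z=\|S_t\|^2_{(V_t+\Gamma)^{-1}}$ and $\sigma^2\mu=M_t$, which proves \eqref{eq:main}.

For Theorem~\ref{thm:trim}, work on the intersection of \eqref{eq:hard} and \eqref{eq:soft}, which has probability at least $1-3e^{-u}$. Fix $t$, and for a weight vector $p\in[0,1]^t$ let
\[
\Phi(p)\triangleq\tfrac12\Big\|\sum_{k\leq t}p_k\xi_k\Big\|^2_{H_t^{-1}},\qquad\kappa(p)\triangleq\sum_{k\leq t}(1-p_k).
\]
We must find $p$ with $\Phi(p)\leq\Lambda_t$ and $\kappa(p)\leq\Lambda_t$. If $\kappa_t^{\mathrm{soft}}\leq\Lambda_t$, the soft weights will do. Otherwise $\kappa_t^{\mathrm{hard}}\leq\Lambda_t<\kappa_t^{\mathrm{soft}}$, so some convex combination $p$ of the hard and soft weight vectors has $\kappa(p)=\Lambda_t$. The function $\Phi+\kappa$ is convex and is at most $2\Lambda_t$ at both vectors. Therefore $\Phi(p)\leq2\Lambda_t-\kappa(p)=\Lambda_t$. \hfill$\blacksquare$

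\subsection{The Constant Is Optimal: Proof of Proposition~\ref{prop:sharp}}

We use skewed noise, for which a large value of $\sum_kW_k$ also inflates $\sum_kW_k^2$. Put
\[
\e\triangleq\frac{1-c}3,\qquad B\triangleq\e^{-1/2},\qquad g\triangleq1-\frac{\e^2}2 .
\]
Let $W_k$ equal $B$ with probability $1/(1+B^2)$ and $-1/B$ otherwise. These variables are centered, have variance one, and satisfy $W_k^2=1+(B-B^{-1})W_k$. Set $u\triangleq(1+\e^2/4)z^2/2$, where $z>0$ is so large that
\begin{equation}\label{eq:zlarge}
    \frac{\e^2z^2}4>\log\frac2{\e^2}\qquad\textnormal{and}\qquad\frac{e^{-(z+1)^2/2}}{\sqrt{2\pi}}>Ce^{-u}.
\end{equation}
These parameters stay fixed while $n\to\infty$.

Let $y\triangleq\e z$ and $\beta\triangleq y/(B\sqrt n)$, with $n$ large enough that $\beta<g$. Let $\Pi$ be the orthogonal projection onto the constant vectors in $\R^n$, and put $P\triangleq\beta(I-\Pi)+g\Pi$. Take $X_1,\dots,X_n$ to be the columns of $(P(I-P)^{-1})^{1/2}$, and write $W=(W_1,\dots,W_n)^\T$. Then
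\[
V_n+I=(I-P)^{-1},\qquad\|S_n\|^2_{(V_n+I)^{-1}}=W^\T PW,\qquad\langle X_k,\Delta_n\rangle=(PW)_k .
\]
Let $N\triangleq n^{-1/2}\sum_kW_k$. Uniformly on the event $\{z\leq N\leq z+1\}$,
\begin{align*}
    W^\T PW&=\beta\sum_kW_k^2+(g-\beta)N^2=n\beta+(1-\e)yN+gN^2+o(1),\\
    \gamma_n&=-(n-1)\log(1-\beta)-\log(1-g)=n\beta+\frac{\e y^2}2+\log\frac2{\e^2}+o(1),\\
    |(PW)_k|&=\Big|\beta W_k+(g-\beta)\frac N{\sqrt n}\Big|\leq\frac{y+N}{\sqrt n}.
\end{align*}
Since $n\beta=y\sqrt n/B$, the last two lines give $B\max_k|(PW)_k|\,(\gamma_n+2u)\leq y(y+N)+o(1)$. We have $1-\e-c=2\e$ and $c+\e/2\leq1$. On the same event, therefore,
\begin{align*}
    W^\T PW-\Big(1+cB\max_k|(PW)_k|\Big)(\gamma_n+2u)&\geq gN^2+2\e yN-y^2-\log\frac2{\e^2}-2u-o(1)\\
    &\geq\frac{\e^2z^2}4-\log\frac2{\e^2}-o(1).
\end{align*}
By \eqref{eq:zlarge} this is positive for large $n$. By the central limit theorem and \eqref{eq:zlarge}, the event has probability greater than $Ce^{-u}$ for large $n$. \hfill$\blacksquare$

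\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:hard}
For all $m\in\R$ and $a\geq0$ we have $\exp\big(\frac{m+a}2\wedge1\big)\leq1+\frac m2+\frac{m^2}4+a$.
\end{lemma}

\begin{proof}
Let $x=m/2$ and $y=\frac{m+a}2\wedge1$. If $x\geq1$, the right-hand side is at least $3>e$. Otherwise $x\leq y\leq1$ and $a\geq2(y-x)$, so the right-hand side is at least $1+2y+x^2-x$.

If $y\leq1/2$, then $x^2-x\geq y^2-y$, and we conclude from $1+y+y^2\geq e^y$. If $1/2\leq y\leq1$, we use $x^2-x\geq-1/4$ and $3/4+2y\geq e^y$. The last inequality holds at both endpoints, and hence in between by convexity.
\end{proof}

\begin{lemma}\label{lem:soft}
Formula \eqref{eq:softrule} defines a trimming rule, and $p=p^{\mathrm{soft}}(m,a)$ satisfies
\begin{equation}\label{eq:second}
    \exp\Big(\frac{pm+p^2a+1-p}2\Big)\leq1+\frac m2+\frac{m^2}4+a,\qquad\forall m\in\R,\ a\geq0.
\end{equation}
\end{lemma}

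\begin{proof}
Let $J\triangleq\log(1+m+m^2/2+a)$, where the argument of the logarithm is at least $1/2$. The right-hand side of \eqref{eq:second} equals $(1+e^J+a)/2$. If $m+a\leq J$, then $p=1$ and \eqref{eq:second} follows from $e^{J/2}\leq(1+e^J)/2$.

Suppose now that $m+a>J$. Then $m+a>0$. Indeed, otherwise $m\leq m+a\leq0$, and
\[
e^{m+a}\leq1+(m+a)+\frac{(m+a)^2}2\leq e^J .
\]
It follows that $J>0$. The convex function $x\mapsto xm+x^2a$ vanishes at $0$ and exceeds $J$ at $1$. It thus takes the value $J$ at a unique point of $(0,1)$, and this point is $p$. In particular, the rule is well defined and Borel. It remains to show that
\begin{equation}\label{eq:goal}
    1+e^J+a\geq2e^{J/2}e^{(1-p)/2}.
\end{equation}

If $J\geq2\log3$, this holds because $1+e^J=2e^{J/2}\cosh(J/2)$ and $\cosh(J/2)\geq5/3>\sqrt e$.

If $0<J\leq2\log3$, then $e^{J/2}\leq1+J$ by convexity, since $3\leq1+2\log3$. Put $q\triangleq1/p-1>0$. Substituting $m=J/p-pa$ into the definition of $J$ yields
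\[
e^J=1+\frac Jp+\frac{J^2}{2p^2}-Ja+(1-p)a+\frac{p^2a^2}2\geq1+(1+q)J+(1+2q)\frac{J^2}2-Ja .
\]
We solve for $a$ and obtain
\[
a\geq q(1+J)-\sum_{n\geq2}\frac{J^n}{(n+1)!}\geq qe^{J/2}-\sum_{n\geq2}(1-2^{1-n})\frac{J^n}{n!}=qe^{J/2}-(e^{J/2}-1)^2 .
\]
Hence $1+e^J+a\geq(2+q)e^{J/2}$. Finally, $2+q\geq2\sqrt{1+q}=2p^{-1/2}\geq2e^{(1-p)/2}$, which gives \eqref{eq:goal}.
\end{proof}

\begin{lemma}\label{lem:logdet}
Under \eqref{eq:general} we have $G_t\leq\gamma_t$.
\end{lemma}

\begin{proof}
This is the usual elliptical potential estimate. Let $A_k\triangleq H_k^{-1/2}H_{k-1}H_k^{-1/2}\succ0$. Applying $1-x\leq-\log x$ to its eigenvalues gives
\[
\E_{k-1}\|\xi_k\|^2_{H_k^{-1}}\leq\tr(I-A_k)\leq-\log\det A_k=\log\frac{\det H_k}{\det H_{k-1}} .
\]
The sum over $k$ telescopes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
The vector $\lambda_k\triangleq H_k^{-1}\widetilde S_{k-1}$ is $\mathcal F_{k-1}$-measurable. By \eqref{eq:general}, $\E_{k-1}m_k=0$ and $v_k\triangleq\E_{k-1}m_k^2\leq\|\lambda_k\|^2_{H_k-H_{k-1}}$. Therefore
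\[
\tfrac12\|\widetilde S_{k-1}\|^2_{H_k^{-1}}=\langle\lambda_k,\widetilde S_{k-1}\rangle-\tfrac12\|\lambda_k\|^2_{H_{k-1}}-\tfrac12\|\lambda_k\|^2_{H_k-H_{k-1}}\leq\Phi_{k-1}-\frac{v_k}2 .
\]
Expanding the square in $\Phi_k$ now gives
\[
\Phi_k-\Phi_{k-1}\leq-\frac{v_k}2+p_km_k+p_k^2a_k .
\]
By \eqref{eq:condition} and $1+x\leq e^x$,
\[
\E_{k-1}\exp\big(s(\Phi_k-\Phi_{k-1})+r(1-p_k)\big)\leq e^{-sv_k/2}\Big(1+\frac{sv_k}2+\E_{k-1}a_k\Big)\leq\exp(\E_{k-1}a_k).
\]
Since $\E_{k-1}a_k=(G_k-G_{k-1})/2$, the process $\exp(s\Phi_t+r\kappa_t-G_t/2)$ is a nonnegative supermartingale started at one. By Ville's inequality, the probability that it ever exceeds $e^u$ is at most $e^{-u}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:norm}]
Write $S_t=\sum_kp_k\xi_k+\sum_k(1-p_k)\xi_k$ with the weights of Theorem~\ref{thm:trim}. The triangle inequality gives \eqref{eq:norm}.

For each integer $j\geq0$, the matrices $2^jH_k$ also satisfy \eqref{eq:general}, and they turn $G_t$ into $2^{-j}G_t$. Apply Theorem~\ref{thm:trim} to them at level $u^{(j)}\triangleq u+2\log(2+j)$. Since $\sum_{j\geq0}(2+j)^{-2}<1$, with probability at least $1-3e^{-u}$ we have, for all $t$ and $j$,
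\[
\|S_t\|_{H_t^{-1}}\leq\sqrt{\gamma_t+2^{j+1}u^{(j)}}+\ell_t\big(2^{-j-1}\gamma_t+u^{(j)}\big).
\]
Choose the least $j\geq0$ with $2^{j+1}\e\geq\ell_t\sqrt{\gamma_t}$. Then $2^{-j-1}\ell_t\gamma_t\leq\e\sqrt{\gamma_t}$ and $2^j\leq1\vee\e^{-1}\ell_t\sqrt{\gamma_t}$. In particular, $u^{(j)}\leq u_t$. By concavity of the square root,
\[
\sqrt{\gamma_t+2^{j+1}u_t}\leq\sqrt{\gamma_t+2u_t}+\frac{(2^j-1)u_t}{\sqrt{\gamma_t+2u_t}}\leq\sqrt{\gamma_t+2u_t}+\e^{-1}\ell_tu_t .
\]
Combining these estimates proves \eqref{eq:nogamma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ls}]
Let $D\triangleq\|\hat\theta_t-\theta_\star\|_{V_t+\Gamma}$. We have $\hat\theta_t-\theta_\star=(V_t+\Gamma)^{-1}(S_t-\Gamma\theta_\star)$. Thus \eqref{eq:norm}, with $H_t=\sigma^2(V_t+\Gamma)$, gives
\[
D\leq\|\theta_\star\|_\Gamma+\sigma\sqrt{2L_t}+\Top_{L_t}\big(|W_k|\sqrt{h_{k,t}}\big).
\]
Moreover, $W_k=\widehat W_{k,t}+\langle\hat\theta_t-\theta_\star,X_k\rangle$, so $|W_k|\leq|\widehat W_{k,t}|+D\sqrt{h_{k,t}}$. The claim follows because $\Top_{L_t}$ is monotone, subadditive and positively homogeneous.
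\end{proof}

\end{document}
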